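# A Short Existence Proof for Unbounded Second-Order State-Dependent Sweeping Processes in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the existence theorem of Adly and Le for second-order state-dependent sweeping processes in Hilbert spaces. The moving set is closed, convex and possibly unbounded, and satisfies Lipschitz and compactness conditions on one sufficiently large ball. The perturbation is scalarly upper semicontinuous, has closed convex values, and has a least-norm element of linear growth. The limit of the catching-up algorithm is identified at one instant at a time, by averaging the discrete inclusions over a slowly shrinking window. No weak convergence in a function space, integral functional or closure theorem is needed. The radius of the ball printed in the original statement contains a slip. We show by an example that it must be corrected, and our theorem covers the corrected radius.

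**Keywords** Moreau's sweeping process · Catching-up algorithm · Differential inclusion

**Mathematics Subject Classification** 34A60 · 49J52 · 49J53

## 1 Introduction

The sweeping process and the catching-up algorithm that solves it are due to Moreau [1]. Castaing [2] began the study of the second-order problem, in which the velocity is confined to a set depending on the position; see also [3]. Adly and Le [4, Theorem 3.1] proved existence for unbounded convex moving sets and upper semicontinuous perturbations, with Lipschitz and compactness conditions imposed on fixed balls only. Most of their proof is spent on the passage to the limit. The discrete accelerations and forces are made to converge weakly in $L^\infty([0,T];H)$. The normal cone is then recovered from an energy identity and the lower semicontinuity of an integral functional [5], and the perturbation from a closure theorem [6]. Later papers treat nonconvex moving sets, with bounded variation in [7], and under other hypotheses in [8,9]. A second-order problem can also be reduced to a first-order one, as is done in [10] for a state-independent set and a Lipschitz perturbation, but the work then lies in the first-order theorem. For first-order problems with set-valued perturbations, see the catching-up analysis in [11] and the fixed-point arguments in [12,13]. As far as we know, the available proofs for upper semicontinuous perturbations all rely, directly or through a quoted result, on weak compactness in a space of integrable functions.

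In this paper, we prove the theorem of [4] without that machinery. Suppose that the discrete trajectories are within $\varepsilon$ of their limit, and fix an instant $t$ at which the limit velocity is differentiable. We average the scheme over a window of length about $\sqrt\varepsilon$ starting at $t$. The window is long compared with the error, so the mean of the discrete accelerations, which telescopes, tends to $\ddot u(t)$. The window is also short, so the constraint and the perturbation can be frozen at time $t$. This one average handles both terms of the inclusion, and the only weak limit taken is that of a bounded sequence of vectors of $H$.

The algorithm and the use of the Arzelà–Ascoli theorem are those of [4]. Identifying a limit through its difference quotients is the classical method for upper semicontinuous inclusions in finite dimensions; see Filippov [14, Chap. 2]. Testing against a fixed point on a short time interval and then differentiating is also a known device for sweeping processes and monotone evolutions [1,15,16]. Our contribution is to combine these ideas in a single discrete average, whose length is tied to the approximation error.

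One correction is necessary. In estimate (17) of [4], Gronwall's inequality gives a product $\alpha e^{\beta T}$, but the sum $\alpha+e^{\beta T}$ is written, and this sum enters the radius of the ball in the hypotheses. With that radius the statement is false (Example 3.1). We prove it with the product, and in fact with a smaller radius and slightly weaker assumptions. The anti-monotone variant and the uniqueness statement in [4, Theorems 3.2 and 3.3] are not considered here.

Section 2 fixes the notation and lists the standard facts that we use. Section 3 contains the theorem, its proof and the comparison with [4]. Section 4 concludes.

## 2 Notation and Preliminaries

Throughout, $H$ is a real Hilbert space, not necessarily separable, and $\mathbb B$ is its closed unit ball. Let $K\subset H$ be nonempty, closed and convex. We write $d(x,K)$ for the distance from $x$ to $K$, $\operatorname{proj}(K;x)$ for the nearest point, and $\sigma(K;z):=\sup_{c\in K}\langle c,z\rangle$ for the support function. The normal cone at $y\in K$ is
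$$N_K(y):=\{\xi\in H:\ \langle \xi,c-y\rangle\le 0\ \text{ for all }c\in K\},$$
and it is empty for $y\notin K$. A set-valued mapping $F$ is *scalarly upper semicontinuous* if $\sigma(F(\cdot);z)$ is upper semicontinuous for every $z\in H$.

The proof uses only the following textbook facts.

(a) The mapping $\operatorname{proj}(K;\cdot)$ is nonexpansive, and $x-\operatorname{proj}(K;x)\in N_K(\operatorname{proj}(K;x))$.

(b) If $\langle f,z\rangle\le\sigma(K;z)$ for all $z\in H$, then $f\in K$.

(c) A bounded sequence in $H$ has a weakly convergent subsequence.

(d) (Arzelà–Ascoli) An equi-Lipschitz sequence of mappings $[0,T]\to H$, whose values at each $t$ form a relatively compact set, has a uniformly convergent subsequence.

(e) A Lipschitz mapping $[0,T]\to H$ is differentiable almost everywhere, and its derivative belongs to $L^\infty([0,T];H)$ (see [16, Appendix]).

## 3 Main Result

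Let $T>0$, $C:[0,T]\times H\rightrightarrows H$ and $F:\operatorname{gph}(C)\rightrightarrows H$. Given $u_0\in H$ and $v_0\in C(0,u_0)$, we consider
$$(\mathcal S)\quad\begin{cases}\ddot u(t)\in -N_{C(t,u(t))}(\dot u(t))-F(t,u(t),\dot u(t))\quad\text{a.e. }t\in[0,T],\\ u(0)=u_0,\quad \dot u(0)=v_0.\end{cases}$$
The hypotheses involve three positive constants $L_C$, $L_F$ and $M$.

**Assumption 1** The values of $C$ are nonempty, closed and convex, and the following hold.

(i) For all $t,s\in[0,T]$, $x,x'\in M\mathbb B$ and $y\in C(t,x)\cap M\mathbb B$,
$$d\big(y,C(s,x')\big)\le L_C\big(|t-s|+\|x-x'\|\big).\tag{1}$$

(ii) For every $t\in[0,T]$, the set $K_t:=C(t,M\mathbb B)\cap M\mathbb B$ is relatively compact.

**Assumption 2** The mapping $F$ is scalarly upper semicontinuous with closed convex values, and
$$F(t,x,y)\cap L_F(1+\|x\|+\|y\|)\mathbb B\neq\emptyset\quad\text{for all }(t,x,y)\in\operatorname{gph}(C).$$

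Put $L:=L_C+L_F$, and let $r$ solve $\dot r=(L+1)r+L$ with $r(0)=\|u_0\|+\|v_0\|$. This function is increasing and convex. We set
$$R:=r(T)=\Big(\|u_0\|+\|v_0\|+\frac{L}{L+1}\Big)e^{(L+1)T}-\frac{L}{L+1},\qquad \Lambda:=L(1+R).\tag{2}$$

**Theorem 3.1** *(Existence) Suppose that Assumptions 1 and 2 hold with $M>R$. Then $(\mathcal S)$ has a solution $u\in\mathcal C^1([0,T];H)$ such that $\dot u$ is $\Lambda$-Lipschitz. In particular, $\ddot u\in L^\infty([0,T];H)$.*

*Proof* For $n\ge1$, let $h:=T/n$ and $t_i:=ih$. We omit the index $n$ from $h$, from the nodes and from the iterates.

**Algorithm** Start from $(u_0,v_0)$. For $0\le i<n$, put $a_i:=\|u_i\|+\|v_i\|$, pick $f_i\in F(t_i,u_i,v_i)$ with $\|f_i\|\le L_F(1+a_i)$, and define
$$u_{i+1}:=u_i+hv_i,\qquad C_{i+1}:=C(t_{i+1},u_{i+1}),\qquad v_{i+1}:=\operatorname{proj}(C_{i+1};v_i-hf_i).$$
Each $(t_i,u_i,v_i)$ lies in $\operatorname{gph}(C)$, so the algorithm is well defined.

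*Step 1: Bounds.* We show by induction that $a_i\le r(t_i)$ for $0\le i\le n$. Equality holds for $i=0$. Assume the bound for some $i<n$. By convexity of $r$,
$$a_i+ha_i+hL(1+a_i)\le r(t_i)+h\dot r(t_i)\le r(t_{i+1})\le R.\tag{3}$$
In particular $u_i,v_i,u_{i+1}\in R\mathbb B$, so (1) applies. Together with (a), it gives
$$\|v_{i+1}-v_i\|\le h\|f_i\|+d(v_i,C_{i+1})\le hL(1+a_i).$$
Hence $a_{i+1}$ is at most the left side of (3), and the induction is complete. Thus
$$\|u_i\|+\|v_i\|\le R,\qquad \|v_{i+1}-v_i\|\le\Lambda h,\qquad\|f_i\|\le\Lambda.\tag{4}$$
By (a) and (4),
$$\xi_i:=\frac{v_i-v_{i+1}}{h}-f_i\in N_{C_{i+1}}(v_{i+1}),\qquad\|\xi_i\|\le2\Lambda.\tag{5}$$

*Step 2: Compactness.* Let $w_n$ be the piecewise affine function with $w_n(t_i)=v_i$. It is $\Lambda$-Lipschitz. Fix $t\in[0,T]$ and choose $i$ with $t\in[t_i,t_{i+1}]$. By (1), some point of $C(t,u_i)$ is within $L_Ch$ of $v_i$, and this point belongs to $K_t$ once $L_Ch\le M-R$. Therefore $d(w_n(t),K_t)\le(\Lambda+L_C)h\to0$, and $\{w_n(t):n\ge1\}$ is relatively compact. By (d), a subsequence of $(w_n)$ converges uniformly to a $\Lambda$-Lipschitz function $v$ with $v(0)=v_0$. From now on, $n$ runs along this subsequence.

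Put $u(t):=u_0+\int_0^tv(s)\,ds$. Since $u_i=u_0+h\sum_{j<i}v_j$, we have $\|u_i-u(t_i)\|\le T(\|w_n-v\|_\infty+\Lambda h)$. Consequently,
$$\varepsilon_n:=h+\max_{0\le i\le n}\big(\|u_i-u(t_i)\|+\|v_i-v(t_i)\|\big)\to0.\tag{6}$$
Every point $(t,u(t),v(t))$ is thus a limit of points $(t_i,u_i,v_i)$. By (4), (1) and the closedness of $C(t,u(t))$, it follows that
$$\|u(t)\|+\|v(t)\|\le R,\qquad v(t)\in C(t,u(t))\qquad\text{for all }t\in[0,T].$$

*Step 3: Averaging.* Fix $t\in\,]0,T[$ at which $v$ is differentiable, and write $x:=u(t)$, $y:=v(t)$. In view of (e), it suffices to prove the inclusion at this $t$. Define
$$p:=\lceil t/h\rceil,\qquad m:=\lceil\sqrt{\varepsilon_n}/h\rceil,\qquad q:=p+m,\qquad\delta_n:=mh.$$
Then $\sqrt{\varepsilon_n}\le\delta_n\to0$, and $q\le n$ for large $n$. By (6) and the continuity of $u$ and $v$,
$$\rho_n:=\max_{p\le i\le q}\big(|t_i-t|+\|u_i-x\|+\|v_i-y\|\big)\to0.\tag{7}$$
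The nodes $t_p$ and $t_q$ are within $h$ of $t$ and $t+\delta_n$, respectively. Hence $v_p$ and $v_q$ are within $(1+\Lambda)\varepsilon_n$ of $v(t)$ and $v(t+\delta_n)$. Since $\varepsilon_n/\delta_n\to0$, we obtain $(v_q-v_p)/\delta_n\to\dot v(t)$.

The means $\bar f_n:=\frac1m\sum_{i=p}^{q-1}f_i$ are bounded. By (c), they converge weakly to some $f\in H$ along a further subsequence, which may depend on $t$. Along it,
$$\frac1m\sum_{i=p}^{q-1}\xi_i=\frac{v_p-v_q}{\delta_n}-\bar f_n\ \rightharpoonup\ \xi:=-\dot v(t)-f.\tag{8}$$
It remains to check that $f\in F(t,x,y)$ and $\xi\in N_{C(t,x)}(y)$.

For every $z\in H$, (7) and scalar upper semicontinuity give
$$\langle f,z\rangle=\lim_n\,\langle\bar f_n,z\rangle\le\limsup_n\max_{p\le i<q}\sigma\big(F(t_i,u_i,v_i);z\big)\le\sigma\big(F(t,x,y);z\big).$$
So $f\in F(t,x,y)$ by (b).

Next, let $c\in C(t,x)\cap M\mathbb B$. For $p\le i<q$, (1) provides $c_i\in C_{i+1}$ with $\|c-c_i\|\le L_C\rho_n$. By (5), $\langle\xi_i,c_i-v_{i+1}\rangle\le0$, and therefore
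$$\langle\xi_i,c-y\rangle\le\langle\xi_i,c-c_i\rangle+\langle\xi_i,v_{i+1}-y\rangle\le2\Lambda(L_C+1)\rho_n.$$
Averaging over $i$ and using (8), we get $\langle\xi,c-y\rangle\le0$. For an arbitrary $c\in C(t,x)$, apply this to $y+\lambda(c-y)$, which lies in $C(t,x)\cap M\mathbb B$ for small $\lambda>0$ because $\|y\|<M$. Thus $\xi\in N_{C(t,x)}(y)$, and $\ddot u(t)=-\xi-f$ is the required inclusion. □

We now recover the theorem of Adly and Le. Put
$$\alpha:=\|u_0\|+\|v_0\|+(L_C+2L_F)T,\qquad\beta:=L_C+2L_F+1.$$
For a radius $M_1$, the hypotheses of [4] are as follows.

(H1) The values of $C$ are nonempty, closed and convex. For $t,s\in[0,T]$ and $x,x'\in M_1\mathbb B$, one has $\Gamma\le L_C(|t-s|+\|x-x'\|)$. Here $\Gamma$ is the Hausdorff distance between $C(t,x)\cap M_1\mathbb B$ and $C(s,x')\cap M_1\mathbb B$ if both are nonempty. It is $\sup\{d(y,C(s,x')):y\in C(t,x)\cap M_1\mathbb B\}$ if only the first is nonempty, and $0$ if both are empty.

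(H2) Each set $C(t,M_1\mathbb B)\cap2M_1\mathbb B$ is relatively compact.

(H3) The mapping $F$ is upper semicontinuous with convex weakly compact values, and satisfies the growth condition of Assumption 2.

**Corollary 3.1** *([4, Theorem 3.1], with the radius corrected) Suppose that (H1)–(H3) hold with $M_1=1+\alpha e^{\beta T}$, or with any other $M_1>R$. Then $(\mathcal S)$ has a solution $u\in\mathcal C^1([0,T];H)$ with $\ddot u\in L^\infty([0,T];H)$.*

*Proof* Take $M:=M_1$. For $y\in C(t,x)\cap M\mathbb B$, we have $d(y,C(s,x'))\le\Gamma$ in both possible cases, so (1) holds. Condition (H2) implies Assumption 1(ii). Upper semicontinuity, for the norm or the weak topology of $H$, implies scalar upper semicontinuity, since open half-spaces are open in both. Hence (H3) implies Assumption 2. Finally, the inequality $e^s-1\le se^s$ and (2) give
$$R\le(\|u_0\|+\|v_0\|+LT)e^{(L+1)T}\le\alpha e^{\beta T}.$$
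Theorem 3.1 therefore applies. □

The radius printed in formula (6) of [4] is $1+\alpha+e^{\beta T}$. It can be too small, even for a smooth moving point on the line.

*Example 3.1* Let $H=\mathbb R$, $T=2$, $L_C=L_F=1$, $F\equiv\{0\}$, $u_0=0$ and $v_0=b:=9+e^8$. The printed radius is $M_1=b+7+e^8=2b-2$. Define
$$C(t,x):=\{\varphi(x)\},\qquad\varphi(x):=b\big(1+(\max\{x-M_1,0\})^2\big).$$
Since $C(t,x)=\{b\}$ for $|x|\le M_1$, conditions (H1)–(H3) hold. A $\mathcal C^1$ solution of $(\mathcal S)$ must satisfy $\dot u=\varphi(u)$ almost everywhere, hence everywhere. As $\varphi$ is of class $\mathcal C^1$, this forces $u(t)=bt$ up to $t_*:=2-2/b$, and $u(t)=M_1+\tan(b(t-t_*))$ afterwards. This function blows up at $t_*+\pi/(2b)<2$. So there is no solution on $[0,2]$.

*Remark 1* (i) Suppose that (H1)–(H3) hold with the printed radius. Corollary 3.1 still gives a solution on $[0,T]$ whenever that radius exceeds $R$. This is the case, for instance, if $\|u_0\|+\|v_0\|\le1/(L+1)$. For arbitrary initial data, it gives a solution on each $[0,T']\subset[0,T]$ with $r(T')<M_1$, and such a $T'>0$ always exists.

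(ii) The particular value of $R$ serves only to bound the iterates. If they satisfy $\|u_i\|+\|v_i\|\le M_1-1$ for all large $n$, as asserted in estimate (12) of [4], then the proof applies with $M_1-1$ in place of $R$.

## 4 Conclusions

We have proved the existence theorem of Adly and Le, with the necessary correction of its radius, by one induction, the Arzelà–Ascoli theorem and one average. The average replaces the weak limits in $L^\infty([0,T];H)$, the energy identity, the lower semicontinuity theorem for integral functionals and the closure theorem of the original proof. The argument needs only the one-sided estimate (1) and compactness on a single ball of radius greater than $R$. It also allows scalarly upper semicontinuous perturbations with unbounded closed convex values, under the weak growth condition of Assumption 2.
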